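\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\title{Pseudospectral Analysis of Dueling Q-Learning:\\ Exponential Sample Complexity Despite Spectral Stability}
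\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabular Q-learning solves a discounted Markov decision process (MDP) from polynomially many samples. Dueling Q-learning aims to speed it up by giving a larger gain to the part of the Q-function that is common to all actions. Recent work certifies this acceleration through the joint spectral radius (JSR) and proves a finite-time error bound whenever the JSR is below one, with constants that are not quantified. This paper shows that no such bound can be polynomial. For any number of actions $m\ge2$ and any fixed ratio of common to differential gain above one, including the usual choice of equal step-sizes, we construct uniformly sampled MDPs with $2N+2$ states and effective horizon $N^3$. On these MDPs the JSR of dueling Q-learning is strictly smaller than that of Q-learning. Nevertheless, dueling Q-learning needs $\Lambda^{2N-o(N)}$ samples to reach constant accuracy under every deterministic, non-overshooting step-size schedule. Here $\Lambda>1$ is determined by a scalar equation, and a constant step-size attains the same exponent. Averaging the iterates leaves a bias of order at least $1/N$ for equally long. The cause is that value sharing amplifies oscillatory sampling noise at each Bellman backup, which the spectrum does not detect.
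\end{abstract}

\section{Introduction}
Q-learning~\cite{watkins1992q} estimates the optimal action-value function $Q^\star$ of a discounted Markov decision process (MDP) by correcting one table entry per sample. Under uniform sampling, its sample complexity is polynomial in the size of the table and in the effective horizon $1/(1-\gamma)$~\cite{beck2012,li2024q}. The dueling architecture~\cite{wang2016dueling} writes the Q-function as a state value plus an advantage, so that one sample corrects all actions of a state. This sharing improves learning in many experiments, both deep and tabular~\cite{wang2016dueling,tang2023va,daley2025analysis}.

Lee~\cite{lee2026spectral} analyzed tabular dueling Q-learning as a switching linear system. If the joint spectral radius (JSR) of its mode family is below one, the mean recursion converges, and the sampled recursion with value gain $\alpha$ approaches an $O(\sqrt\alpha)$ neighborhood of $Q^\star$ geometrically. Acceleration is measured there by comparing this JSR with that of Q-learning. The finite-time bound~\cite[Theorem~6.1]{lee2026spectral} depends on a norm-equivalence constant $K$ whose size is left open. It is therefore natural to ask whether a finer analysis would give a polynomial bound, at least when the JSR predicts acceleration. We show that it would not.

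Let $m$ be the number of actions, let $\beta$ be the advantage gain, and set
\[
 \kappa:=m\alpha/\beta .
\]
This is the ratio of the gains on the action-common and action-differential components. Q-learning is the case $\kappa=1$, and the usual dueling update $\alpha=\beta$ is the case $\kappa=m$. For every $m\ge2$ and $\kappa>1$ we construct a number $\Lambda>1$ and MDPs $\mathcal M_N$ with $2N+2$ states, rewards in $[-1,1]$, uniform sampling and $\gamma=1-N^{-3}$. For large $N$ they have the following properties.
\begin{enumerate}
\item The JSR of dueling Q-learning is below that of Q-learning with step-size $\beta$, and Q-learning needs polynomially many samples (\Cref{prop:jsr,lem:standard}).
\item For every $\Lambda_0\in(1,\Lambda)$ and every admissible step-size schedule, each of the first $\Lambda_0^{2N}$ dueling iterates has constant error with constant probability. Every weighted average of these iterates has bias $\Omega(1/N)$ (\Cref{thm:lower}).
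\item For every $\Lambda_1>\Lambda$, a constant step-size gives exponentially small error after $\Lambda_1^{2N}$ samples (\Cref{thm:upper}).
\end{enumerate}
Thus the sample complexity of optimally tuned dueling Q-learning on $\mathcal M_N$ is $\Lambda^{2N+o(N)}$.

The core of $\mathcal M_N$ is an acyclic chain. Its mode matrices are block triangular, so the JSR ignores how errors pass between states. When $\kappa>1$, an error that oscillates at a suitable frequency grows by a factor close to $\Lambda$ per state, and sampling noise contains this frequency. A linear calculation does not yield a lower bound, however. It ceases to apply once a greedy action changes, and a schedule might be tuned so that the oscillation is small at the final step. We therefore attach side states that retain any positive excursion for a long time. A coupling with the run in which the reward noise is reversed shows that positive excursions occur.

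The lower bound concerns the error in the Q-function, a fixed ratio $\kappa>1$, and schedules chosen before the data are seen. Such a schedule may depend on the MDP and on the sample budget, and it need not be monotone. Data-dependent step-sizes are not covered, and $\Lambda$ can be close to one. \Cref{sec:example} proves a weaker statement for a plain combination lock with a fixed discount factor, where the amplification can be large.

\section{Related Work}
Wang et al.~\cite{wang2016dueling} introduced the dueling architecture. Tang et al.~\cite{tang2023va} related it to VA-learning and listed its off-policy stability as an open question. Daley et al.~\cite{daley2025analysis} derived the tabular update with $\kappa=m$. Their hard regularized variant generates the Q-iterates of the case $\kappa=m+1$, so our results apply to it as well.

The closest work is~\cite{lee2026spectral}, whose algorithm, sampling model and switching families we use. It builds on the switching analysis of Q-learning in~\cite{lee2026switching}. Under uniform sampling, its explicit sufficient condition is $|\kappa-1|<(1-\gamma)/(1+\gamma)$. Saha et al.~\cite{saha2026vshare} subsequently proved explicit finite-time bounds for the value-sharing method V-SHARE under Markovian sampling. For a uniform behavior policy, their single-timescale update is the one studied here, and their contraction condition reads $\kappa-1<(1-\gamma)/(1+\gamma-2/m)$. Their two-timescale version lets the ratio tend to one. Our result shows that, for polynomial guarantees, such restrictions cannot be replaced by a JSR hypothesis at any fixed $\kappa>1$.

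For Q-learning itself, the step-size $1/k$ can require a number of samples that is exponential in the horizon~\cite{szepesvari1997,evendar2003}, but other schedules remove this effect. Li et al.~\cite{li2024q} proved a polynomial lower bound by exploiting the overestimation~\cite{hasselt2010} caused by tied actions. Our side states also use tied actions. An exponential lower bound on a chain is known for softmax policy gradient~\cite{li2023softmax}, through a different mechanism. We know of no earlier superpolynomial lower bound for dueling Q-learning on instances where it is stable.

Geometric amplification along a cascade of stable systems is known in control as string instability~\cite{chandler1958,seiler2004}. Its effect on noise is familiar from convectively unstable flows~\cite{deissler1985}. The approximate eigenvector in \Cref{lem:pseudo} is the standard one from the pseudospectral theory of Toeplitz matrices~\cite{reichel1992}. The contribution here is to find this mechanism in value sharing and to turn it into a sharp bound for the nonlinear sampled recursion under arbitrary schedules.

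\section{Preliminaries}
\subsection{Notation}
The standard basis vectors are $e_a$, the all-ones vector is $\one$, and $\one\{\cdot\}$ is an indicator. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $m$, $\kappa$ and the other parameters fixed in the statement at hand, but never on $N$ or on the step-sizes. The same applies to the threshold in the phrase ``for large $N$.'' We set
\begin{equation}\label{eq:B}
 B:=\lceil N^{4/3}\rceil,\qquad \Delta:=e^{-B/(2\kappa)},
\end{equation}
so that $C^N\Delta\to0$ for every constant $C$.

\subsection{Dueling Q-learning and its switching family}
Consider a finite MDP with actions $\Aset=\{1,\ldots,m\}$, $m\ge2$, and put $n:=|\Sset|m$ and $\lambda:=1-\gamma$. At time $k$, a pair $(s_k,a_k)$ is drawn uniformly and independently of the past, and then $s_k'\sim P(\cdot\mid s_k,a_k)$. The sigma-field generated by the samples before time $k$ is $\F_k$. The temporal-difference error is
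\[
 \delta_k:=r(s_k,a_k,s_k')+\gamma\max_bQ_k(s_k',b)-Q_k(s_k,a_k).
\]
Dueling Q-learning adds $[\alpha_k+\beta_k(\one\{b=a_k\}-1/m)]\delta_k$ to $Q_k(s_k,b)$ for every action $b$~\cite[Section~6.2]{lee2026spectral}. We fix $\kappa>1$, take $\alpha_k=\kappa\beta_k/m$, and start from $Q_0=0$. With
\[
 \theta:=\frac{\kappa-1}{m},\qquad \nu:=1+(m-1)\theta=\kappa-\theta,\qquad H:=I+\theta\one\one^\top\in\R^{m\times m},
\]
the update becomes
\begin{equation}\label{eq:update}
 Q_{k+1}(s_k,\cdot)=Q_k(s_k,\cdot)+\beta_k\delta_kHe_{a_k}.
\end{equation}
The eigenvalues of $H$ are $1$ and $\kappa$, and $H^{-1}=I-(\theta/\kappa)\one\one^\top$. We write $W(f):=f^\top H^{-1}f$, so that $\norm f_2^2/\kappa\le W(f)\le\norm f_2^2$.

\begin{definition}
A schedule $(\beta_k)$ is \emph{admissible} if it is deterministic and $0\le\beta_k\le1/(1+\theta)$ for all $k$. Its \emph{clock} is $\tau_k:=\sum_{i<k}h_i$, where $h_k:=\beta_k/n\le1/n$.
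\end{definition}
The upper limit on $\beta_k$ says that the sampled entry does not overshoot its target. It corresponds to the condition $\eta\le1$ on the step-size of Q-learning.

For a deterministic policy $\pi$, let $(\Gamma^\pi Q)(s):=Q(s,\pi(s))$. We order coordinates by state. For constant gains and $h=\beta/n$, the switching families of~\cite{lee2026spectral} are
\[
 \mathcal A^{VA}:=\{I+h(I\otimes H)(\gamma P\Gamma^\pi-I)\}_\pi,\qquad
 \mathcal A^{Q}:=\{I+h(\gamma P\Gamma^\pi-I)\}_\pi .
\]
The second family is that of Q-learning with step-size $\eta=\beta$. The JSR of a finite family $\mathcal H$ is $\rho(\mathcal H):=\lim_k\max_{A_i\in\mathcal H}\norm{A_k\cdots A_1}^{1/k}$. It is at most the largest norm of a member, in any induced norm. For a simultaneously block triangular family, it equals the largest JSR among the families of diagonal blocks~\cite[Chapter~1]{jungers2009}.

\subsection{The hard instance}
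\begin{definition}\label{def:mdp}
Fix an integer $L\ge2$ and let $r_0:=1/(8m)$. The MDP $\mathcal M_N$ has discount factor $\gamma=1-N^{-3}$ and the following states.
\begin{enumerate}
\item Two \emph{terminal states} $\bot_+$ and $\bot_-$ are absorbing and give reward zero.
\item There are \emph{chain states} $1,\ldots,N$. At $j\ge2$, action $1$ leads to $j-1$ with reward $0$. At state $1$, it leads to $\bot_\pm$ with probability $1/2$ each and reward $\pm r_0$. Every other action at $j$ has reward $-1$ and leads to $j-L$, or to $\bot_+$ if $j\le L$.
\item There are \emph{side states} $1^\circ,\ldots,N^\circ$. At $j^\circ$, action $1$ stays at $j^\circ$ with reward $-\lambda$. Every other action leads to $j$ with reward $-1$.
\end{enumerate}
\end{definition}
Substitution in the Bellman equation gives $Q^\star(\bot_\pm,\cdot)=0$, $Q^\star(j,\cdot)=(0,-1,\ldots,-1)^\top$ and $Q^\star(j^\circ,\cdot)=-\one$. Define
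\[
 x_k:=Q_k-Q^\star,\qquad u_k(s):=\max_aQ_k(s,a)-\max_aQ^\star(s,a),
\]
and let $x_k(s)\in\R^m$ be the block of $x_k$ at state $s$. The terminal blocks are always zero. Let $\xi_k$ be the sampled reward if $(s_k,a_k)=(1,1)$, and zero otherwise. Then \eqref{eq:update} reads
\begin{equation}\label{eq:error}
 x_{k+1}(s_k)=x_k(s_k)+\beta_k\bigl(v_k-x_k(s_k,a_k)\bigr)He_{a_k},\qquad v_k:=\xi_k+\gamma u_k(s_k').
\end{equation}
We call $v_k$ the \emph{target}. The quantity $u_k(s)$ is a $1$-Lipschitz function of $x_k(s)$ in the maximum norm, and $|u_k(s)|\le\norm{x_k(s)}_\infty$. At a side state, $u_k(j^\circ)=\max_ax_k(j^\circ,a)$. At a chain state the action gap is one, so
\begin{equation}\label{eq:linear}
 \norm{x_k(j)}_\infty\le\tfrac12\quad\Longrightarrow\quad u_k(j)=x_k(j,1).
\end{equation}

\section{Standard Q-learning}
We first record that the instance is easy for Q-learning. The proof is the usual comparison with a linear filter of the noise, as in~\cite{lee2026switching}, and the exponent is not optimized.

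\begin{lemma}\label{lem:standard}
On $\mathcal M_N$, Q-learning with $Q_0=0$ and constant step-size $\eta\in(0,1]$ satisfies
\[
 \E\norm{Q_T-Q^\star}_\infty\le e^{-\lambda\eta T/n}+4\sqrt{\eta n}/\lambda .
\]
Hence $O(N^{11}\varepsilon^{-2}\log(2/\varepsilon))$ samples suffice for expected error $\varepsilon\in(0,1)$.
\end{lemma}
\begin{proof}
The errors follow \eqref{eq:error} with $H=I$. By induction $\norm{x_k}_\infty\le1$, so $|\delta_k|\le2$. With $h=\eta/n$,
\[
 x_{k+1}=(1-h)x_k+h\gamma Pu_k+\eta w_k,
\]
where $w_k$ is a martingale difference with $\E\norm{w_k}_2^2\le4$. Let $y_0=0$ and $y_{k+1}=(1-h)y_k+\eta w_k$. Then $\E\norm{y_k}_2^2\le4\eta^2/h=4\eta n$, and
\[
 \norm{x_{k+1}-y_{k+1}}_\infty\le(1-\lambda h)\norm{x_k-y_k}_\infty+h\norm{y_k}_\infty .
\]
Taking expectations and iterating proves the bound. For the last claim, take $\eta=\varepsilon^2\lambda^2/(64n)$.
\end{proof}

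\section{Deterministic dueling Q-learning}
This section studies the mean recursion. We show that its JSR predicts acceleration, and then identify the amplification that the JSR misses.

\subsection{The JSR certificate}
\begin{proposition}\label{prop:jsr}
On $\mathcal M_N$, as $N\to\infty$ and uniformly in $\beta\in(0,1]$,
\[
 \rho(\mathcal A^Q)=1-\lambda h,\qquad \rho(\mathcal A^{VA})\le1-\bigl(\kappa/\nu-o(1)\bigr)\lambda h .
\]
Since $\kappa>\nu$, one has $\rho(\mathcal A^{VA})<\rho(\mathcal A^Q)<1$ for large $N$.
\end{proposition}
\begin{proof}
The members of $\mathcal A^Q$ are nonnegative and all their row sums equal $1-\lambda h$. This gives the first formula.

List the terminal states, then the chain states in increasing order, then the side states. The family $\mathcal A^{VA}$ is then block lower triangular. For large $N$ we have $4\kappa h<1$. A chain block equals $I-hH$ and has spectral radius $1-h$. A terminal block has the form $I+hH(\gamma\one e_a^\top-I)$. It multiplies $\one$ by $1-\kappa\lambda h$ and acts as $1-h$ on $\R^m/\R\one$. These blocks satisfy the claimed bound, because $\nu\ge1$ and $\lambda\to0$.

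A side block maps $f$ to $f+hHw$, where $w=\gamma f(a)e_1-f$ for some action $a$. Put $D:=-f^\top w$ and $b:=\norm{f-f(1)e_1}_2$. If $a=1$, then $D=\lambda f(1)^2+b^2\ge\norm w_2^2$. If $a\ne1$, then $D\ge\norm f_2^2/2$ and $\norm w_2^2\le4\norm f_2^2$. In both cases $D\ge\lambda f(1)^2+b^2/2$ and $\norm w_2^2\le8D$. Therefore
\begin{equation}\label{eq:Wstep}
 W(f+hHw)=W(f)-2hD+h^2w^\top Hw\le W(f)-2h(1-4\kappa h)D.
\end{equation}
Since $W(e_1)=\nu/\kappa$, the triangle and Cauchy--Schwarz inequalities give
\[
 W(f)\le\bigl(\sqrt{\nu/\kappa}\,|f(1)|+b\bigr)^2\le\Bigl(\frac{\nu}{\kappa\lambda}+2\Bigr)D .
\]
Hence every side block contracts the norm $\sqrt W$ by the factor $1-\lambda h(1-4\kappa h)/(\nu/\kappa+2\lambda)$. Finally, $h\le1/n\to0$ and $\lambda\to0$.
\end{proof}

\subsection{Amplification along the chain}
When \eqref{eq:linear} applies at all chain states, the conditional mean increment of the chain error $x\in\R^{mN}$ is $h_k\bA x$, where
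\begin{equation}\label{eq:A}
 (\bA x)(j):=H\bigl(\gamma x(j-1,1)e_1+\gamma x(j-L,1)(\one-e_1)-x(j)\bigr)
\end{equation}
and $x(i):=0$ for $i\le0$. For complex $z$ with $\re z\ge0$, define
\begin{align*}
 g_+(z)&:=e_1^\top(zI+H)^{-1}He_1=\frac1m\,\frac{\kappa}{z+\kappa}+\frac{m-1}{m}\,\frac1{z+1},\\
 g_-(z)&:=e_1^\top(zI+H)^{-1}H(\one-e_1)=\frac{m-1}m\,\frac{(\kappa-1)z}{(z+1)(z+\kappa)}.
\end{align*}
These are the transfer functions to the greedy entry of a state from its own target and from the target of the other actions. The second one vanishes for Q-learning. Note that $\re g_+>0$, $|g_+|\le1$ and $|g_-|\le2$. The characteristic equation of the chain is
\begin{equation}\label{eq:char}
 \gamma\bigl(g_+(z)\zeta+g_-(z)\zeta^L\bigr)=1 .
\end{equation}

\begin{definition}
The \emph{amplification factor} $\Lambda=\Lambda(m,\kappa,L)$ is the supremum of $1/|\zeta|$ over all solutions $(z,\zeta)$ of \eqref{eq:char} with $\gamma=1$ and $\re z>0$.
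\end{definition}
The bounds on $g_\pm$ give $\Lambda\le3$. The next lemma shows that any amount of value sharing produces amplification.

\begin{lemma}\label{lem:Lambda}
Let $m\ge2$ and $\kappa>1$.
\begin{enumerate}
\item[(a)] $\Lambda>1$ for all sufficiently large $L$.
\item[(b)] If $\varrho>1/\Lambda$, there is $z$ with $\re z>0$ such that \eqref{eq:char} has a root with $|\zeta|\le\varrho$ for all $\gamma$ close enough to one.
\item[(c)] For $\gamma=1$, equation \eqref{eq:char} has no solution with $\re z\ge0$ and $|\zeta|<1/\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $g_+(0)=1$ and $g_+'(0)$ is real, as $\omega\downarrow0$ we have
\[
 |g_+(\mathrm i\omega)|+|g_-(\mathrm i\omega)|=1+\frac{(m-1)(\kappa-1)}{m\kappa}\,\omega+O(\omega^2).
\]
By continuity there is $z$ with $\re z>0$ and $|g_+(z)|+|g_-(z)|>1$. At this point $0<|g_+|<1$. Put $\psi(\zeta):=(1-g_+\zeta)/g_-$ and $\zeta_0:=|g_+|/g_+$. Then $|\zeta_0|=1$ and $0<|\psi(\zeta_0)|<1$. Choose a closed disc around $\zeta_0$ on which $0<|\psi|<1$, and a branch of $\log\psi$ on it. Let $\zeta_L$ be an $L$th root of unity nearest to $\zeta_0$. For large $L$, the map $\zeta\mapsto\zeta_L\exp(L^{-1}\log\psi(\zeta))$ sends the disc into itself, so it has a fixed point by Brouwer's theorem. This point satisfies $\zeta^L=\psi(\zeta)$. Hence $|\zeta|<1$ and \eqref{eq:char} holds with $\gamma=1$.

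(b), (c) The difference of the two sides of \eqref{eq:char} is a nonzero polynomial in $\zeta$. By Hurwitz's theorem, each of its roots persists under small changes of $(z,\gamma)$. Changing $\gamma$ proves (b). For (c), a solution with $\re z=0$ could be moved to one with $\re z>0$, and such a solution contradicts the definition of $\Lambda$.
\end{proof}

From now on, $L$ is fixed so that $\Lambda>1$. A root inside the unit disc makes $z$ an approximate unstable eigenvalue of $\bA$, although the true eigenvalues are $-1$ and $-\kappa$.

\begin{lemma}\label{lem:pseudo}
Let $(z,\zeta)$ solve \eqref{eq:char} with $\re z>0$ and $|\zeta|<1$. Then the functional
\[
 X(x):=\sum_{j=1}^N\zeta^{j-1}e_1^\top(zI+H)^{-1}x(j)
\]
satisfies $|X(\bA x)-zX(x)|\le(1+2L)|\zeta|^N\norm x_\infty$ for all $x\in\mathbb C^{mN}$.
\end{lemma}
\begin{proof}
Using $(zI+H)^{-1}H=I-z(zI+H)^{-1}$ in \eqref{eq:A}, we obtain
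\[
 X(\bA x)-zX(x)=\sum_{j=1}^N\zeta^{j-1}\bigl(\gamma g_+x(j-1,1)+\gamma g_-x(j-L,1)-x(j,1)\bigr).
\]
By \eqref{eq:char}, the coefficient of $x(i,1)$ is $-\gamma g_+\zeta^N\one\{i=N\}-\gamma g_-\zeta^{i+L-1}\one\{i+L>N\}$. Summing the absolute values proves the claim.
\end{proof}

This gives a lower bound on the constant $K$ in~\cite[Theorem~6.1]{lee2026spectral}, which dominates the Euclidean norm of every product of modes.

\begin{proposition}\label{prop:K}
Let $1<\Lambda_0<\Lambda$. For large $N$ and every $\beta\in(0,1]$, any $K$ with $\norm{A^t}_2\le K$ for all $A\in\mathcal A^{VA}$ and $t\ge0$ satisfies $K\ge\Lambda_0^N$.
\end{proposition}
\begin{proof}
Take $\varrho\in(1/\Lambda,1/\Lambda_0)$ and $(z,\zeta)$ from \Cref{lem:Lambda}(b). For the policy that always selects action $1$, the chain block of $A^t$ is $(I+h\bA)^t$. The Neumann series therefore gives
\[
 \norm{(zI-\bA)^{-1}}_2\le\frac{hK}{|1+zh|-1}\le\frac K{\re z}.
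\]
Let $x$ have first block $He_1$ and all other blocks zero. Applying \Cref{lem:pseudo} to $(zI-\bA)^{-1}x$ yields $0<|g_+(z)|=|X(x)|\le C\varrho^NK$.
\end{proof}

A large $K$ does not by itself make the algorithm slow, since a deterministic transient costs only a factor $\log K$ in time. The exponential cost comes from the noise.

\section{Stochastic dueling Q-learning}
We now turn to the sampled recursion with an arbitrary admissible schedule. We first show that the chain cannot stay close to $Q^\star$, and then that the side states retain its excursions. Two auxiliary bounds, \Cref{lem:filter,lem:apriori}, are proved in the Appendix.

\subsection{Escape from a neighborhood of the solution}
Call the chain \emph{calm} at time $k$ if $\norm{x_k(j)}_\infty\le1/2$ for all $j\le N$.

\begin{lemma}\label{lem:escape}
Fix $z$ with $\re z>0$ and $\varrho\in(0,1)$. For large $N$, the following holds whenever \eqref{eq:char} has a root with $|\zeta|\le\varrho$. If $\tau_l-\tau_k\ge B$ and $l-k\le\varrho^{-2N}$, then
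\[
 \Prob(\text{the chain is calm at all times }k,\ldots,l\mid\F_k)\le1-c/N .
\]
\end{lemma}
\begin{proof}
Let $X_i$ be the functional of \Cref{lem:pseudo} applied to the chain error at time $i$. If the chain is calm at time $i$, set $d_i:=X_{i+1}-\E[X_{i+1}\mid\F_i]$. In that case \eqref{eq:linear} and \Cref{lem:pseudo} give
\begin{equation}\label{eq:X}
 X_{i+1}=(1+zh_i)X_i+h_ib_i+d_i,\qquad |b_i|\le C\varrho^N,\qquad |X_i|\le C.
\end{equation}
Otherwise set $d_i:=\beta_ig_+(z)\xi_i$. In both cases,
\begin{equation}\label{eq:d}
 \E[d_i\mid\F_i]=0,\qquad|d_i|\le C\beta_i,\qquad c\beta_ih_i\le\E[|d_i|^2\mid\F_i]\le C\beta_ih_i .
\end{equation}
This is immediate in the second case. In the calm case, a sample at state $j$ has probability $m/n$ and changes $X_i$ by at most $C\beta_i\varrho^{j-1}$, which gives the upper bounds. The pair $(1,1)$ has probability $1/n$, and given this pair the increment has variance $\beta_i^2r_0^2|g_+(z)|^2$. This gives the lower bound.

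For $k\le i<l$, let $w_i:=\prod_{t=k}^i(1+zh_t)^{-1}$. Then $e^{-C(\tau_{i+1}-\tau_k)}\le|w_i|\le e^{-c(\tau_{i+1}-\tau_k)}$, and so $c\le\sum_ih_i|w_i|\le C$. Define
\[
 Z:=X_k+\sum_{i=k}^{l-1}w_id_i,\qquad S^2:=\sum_{i=k}^{l-1}|w_i|^2\beta_ih_i .
\]
If the chain is calm throughout, unrolling \eqref{eq:X} gives $Z=w_{l-1}X_l-\sum_iw_ih_ib_i$. Hence
\begin{equation}\label{eq:Zsmall}
 |Z|\le Ce^{-cB}+C\varrho^N\le C\varrho^N .
\end{equation}
On the other hand, the Cauchy--Schwarz inequality gives
\[
 S^2=n\sum_i|w_i|^2h_i^2\ge\frac{cn}{l-k}\ge cn\varrho^{2N}.
\]

Let $\E_k:=\E[\,\cdot\mid\F_k]$. By \eqref{eq:d}, $\E_k|Z|^2\ge|X_k|^2+cS^2$. Rosenthal's inequality for martingale differences $D_i$ states that
\[
 \E\Bigl|\sum_iD_i\Bigr|^4\le C\,\E\Bigl(\sum_i\E[|D_i|^2\mid\F_i]\Bigr)^2+C\sum_i\E|D_i|^4;
\]
see~\cite[Theorem~2.12]{hall1980}. Since $\beta_i^3h_i=n(\beta_ih_i)^2$, it yields $\E_k|\sum_iw_id_i|^4\le CnS^4$. Thus $\E_k|Z|^4\le Cn(\E_k|Z|^2)^2$. By the Paley--Zygmund inequality, the event
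\[
 |Z|^2\ge\tfrac12\E_k|Z|^2\ge cn\varrho^{2N}
\]
has conditional probability at least $c/n$. Because $N\le n\le CN$, this event is incompatible with \eqref{eq:Zsmall} for large $N$.
\end{proof}

\subsection{Memory of the side states}
At the side state $j^\circ$, we use the coordinates
\[
 M_k(j):=e_1^\top H^{-1}x_k(j^\circ),\qquad q_k(j,a):=x_k(j^\circ,a)-\theta M_k(j)\quad(2\le a\le m).
\]
Let $q_k(j)\in\R^{m-1}$ be the resulting vector and $\bar q_k(j)$ the mean of its entries. This is an invertible linear change of coordinates that depends only on $m$ and $\kappa$. It satisfies $M_0(j)=1/\kappa$ and $|M_k(j)|\le2\norm{x_k}_\infty$. The next lemma shows that $M_k(j)$ can only decay slowly, however the chain behaves. We omit $j$ when it is fixed, so that $u_k$ stands for the chain quantity $u_k(j)$.

\begin{lemma}\label{lem:side}
Let $p_0:=e^{-2\kappa}/2$. For large $N$, the following hold for every $j$.
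\begin{enumerate}
\item[(a)] $M_k\ge0$ for all $k$. If $k\le l$ and $\tau_l-\tau_k\le N^3$, then $M_l\ge R_{k,l}M_k$. Here $R_{k,l}\in[0,1]$ depends only on the pairs sampled at times $k,\ldots,l-1$, and it satisfies $\E R_{k,l}\ge2p_0$ and $\Prob(R_{k,l}\ge p_0)\ge p_0$.
\item[(b)] $\E[M_{k+1}-M_k\mid\F_k]\ge h_k\bigl((1/\nu-\lambda)\bar q_k-2M_k\bigr)$.
\item[(c)] The vector $q_k$ changes only when $s_k=j^\circ$ and $a_k\ge2$, and then
\[
 q_{k+1}=q_k+\beta_k\bigl(\gamma u_k-\theta M_k-q_k(a_k)\bigr)(e_{a_k}+\theta\one).
\]
In particular, $\E[\bar q_{k+1}-\bar q_k\mid\F_k]=\nu h_k(\gamma u_k-\theta M_k-\bar q_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $f=x_k(j^\circ)$. By \eqref{eq:error}, $M_k$ changes only when $(j^\circ,1)$ is sampled, and then by $\beta_k(\gamma\max_af(a)-f(1))$. At such a step each $f(a)$ with $a\ge2$ changes by $\theta$ times this amount, so $q_k$ is unchanged. Part (c) now follows from \eqref{eq:error}.

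Let $\Sigma$ be the sum of the entries of $H^{-1}f$ other than the first. Then $f(1)=(1+\theta)M_k+\theta\Sigma$ and $\bar q_k=\nu\Sigma/(m-1)$. Consequently,
\[
 f(1)=(1+\theta)M_k+(1-1/\nu)\bar q_k,\qquad\frac1{m-1}\sum_{a\ge2}f(a)-f(1)=\frac{\bar q_k}\nu-M_k .
\]
A maximum dominates every convex combination, so for each $p\in[0,1]$,
\[
 \gamma\max_af(a)-f(1)\ge-\lambda f(1)+\gamma p\,(\bar q_k/\nu-M_k).
\]
For $p=\lambda(\nu-1)/\gamma$, which lies in $[0,1]$ for large $N$, the right side equals $-\kappa\lambda M_k$. Hence $M_l\ge R_{k,l}M_k$ for all $k\le l$, where
\[
 R_{k,l}:=\prod_{i=k}^{l-1}\bigl(1-\kappa\lambda\beta_i\one\{(s_i,a_i)=(j^\circ,1)\}\bigr)\in[0,1].
\]
In particular $M_k\ge0$. Moreover, $\E R_{k,l}=\prod_i(1-\kappa\lambda h_i)\ge e^{-2\kappa\lambda(\tau_l-\tau_k)}$ and $\E R_{k,l}\le p_0+\Prob(R_{k,l}\ge p_0)$. This proves (a). For $p=1$, the right side equals $(1/\nu-\lambda)\bar q_k-(1+\lambda\theta)M_k$, which proves (b).
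\end{proof}

Part (b) only detects positive excursions. To handle both signs, define the \emph{mirror run} by keeping the sampled pairs and replacing every $\xi_k$ by $-\xi_k$. Its variables carry a hat. The two runs have the same law and are adapted to the same filtration. \Cref{lem:side} holds for both, with the same factors $R_{k,l}$.

\begin{definition}\label{def:alarm}
Fix $\varepsilon\in(0,1]$ with $\theta\varepsilon\le1/4$. There is an \emph{alarm} at $(j,k)$ if $M_k(j)+\widehat M_k(j)\ge\varepsilon$, or if the following three conditions hold:
\begin{enumerate}
\item[(A1)] $\norm{x_k(i)}_\infty,\norm{\widehat x_k(i)}_\infty\le1/2$ for all $i\le j$, and $\norm{q_k(j)}_\infty,\norm{\widehat q_k(j)}_\infty\le2m$;
\item[(A2)] $|u_k(j)+\widehat u_k(j)|\le\varepsilon$ and $\norm{q_k(j)+\widehat q_k(j)}_\infty\le2\kappa\varepsilon$;
\item[(A3)] $\max\{|u_k(j)|,|\widehat u_k(j)|\}\ge r_0$.
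\end{enumerate}
\end{definition}
Conditions (A1)--(A3) describe a moderate excursion with opposite signs in the two runs. At least one of the runs then tends to retain it.

\begin{lemma}\label{lem:alarm}
There are $\varepsilon,c_0>0$, depending only on $m$ and $\kappa$, such that the following holds for large $N$. If $2\le\tau_T-\tau_k\le N^3$, then on the event of an alarm at $(j,k)$,
\[
 \Prob\bigl(M_T(j)+\widehat M_T(j)\ge c_0\mid\F_k\bigr)\ge c_0 .
\]
\end{lemma}
\begin{proof}
If $M_k+\widehat M_k\ge\varepsilon$, the claim follows from \Cref{lem:side}(a) for any $c_0\le p_0\varepsilon$. Assume therefore that $M_k+\widehat M_k<\varepsilon$ and that (A1)--(A3) hold. The constants $C$ below depend only on $m$ and $\kappa$, and not on $\varepsilon$. Put $t_i:=\tau_i-\tau_k$, let $l$ be the first index with $t_l\ge1$, and set
\[
 \mu:=\E_k[M_l+\widehat M_l],\qquad \E_k:=\E[\,\cdot\mid\F_k].
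\]
We will show that $\mu$ is bounded below.

Transitions from $\mathcal U:=\{1,\ldots,j,j^\circ\}$ stay in $\mathcal U$ or terminate. Let $Y_i:=\max_{s\in\mathcal U}\E_k\norm{x_i(s)}_\infty^2$. By (A1) and $0\le M_k\le1$, we have $Y_k\le C$. Each state is sampled with probability $m/n$, so \eqref{eq:error} gives $Y_{i+1}\le Y_i+Ch_i(1+Y_i)$. Thus $Y_i\le C$ for $k\le i\le l$. Applying \eqref{eq:error} again, we get $\E_k\norm{x_i(s)-x_k(s)}_\infty\le Ct_i$ for $s\in\mathcal U$. The same holds for the mirror run, and in particular
\begin{equation}\label{eq:second}
 \E_k(M_l+\widehat M_l)^2\le C .
\end{equation}

By \Cref{lem:side}(a), $0\le\E_kM_i\le C\mu$ for $k\le i\le l$. Summing the drift in \Cref{lem:side}(c) therefore gives
\[
 \bigl|\E_k\bar q_i-\bar q_k-\nu t_i(\gamma u_k-\bar q_k)\bigr|\le C(t_i^2+\mu).
\]
Fix $t\in(0,1]$ and sum \Cref{lem:side}(b) over the indices $i\ge k$ with $t_i<t$. Since $1/\nu-\lambda\ge c$, we obtain $\sum_ih_i\E_k\bar q_i\le C\mu$. Over these indices, $\sum_ih_i=t+O(1/n)$ and $\sum_ih_it_i=t^2/2+O(1/n)$. Hence
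\[
 \Phi(t):=t\bar q_k+\frac{\nu t^2}2(\gamma u_k-\bar q_k)\le C(\mu+t^3+1/n).
\]
The mirror polynomial $\widehat\Phi$ obeys the same upper bound, and (A2) gives $|\Phi(t)+\widehat\Phi(t)|\le C\varepsilon$. The two one-sided bounds thus combine into
\[
 |\Phi(t)|,\ |\widehat\Phi(t)|\le C(\mu+\varepsilon+t^3+1/n),\qquad0<t\le1 .
\]
For $t\le1/2$ we have the identity
\[
 \gamma u_k=\frac{\Phi(2t)-2\Phi(t)}{\nu t^2}+\frac{4\Phi(t)-\Phi(2t)}{2t},
\]
and likewise for $\widehat u_k$. By (A3), there is a constant $C_1\ge1$ such that
\[
 r_0\le C_1\bigl(t+(\mu+\varepsilon+1/n)/t^2\bigr).
\]
Choose $t=r_0/(2C_1)$ and then $\varepsilon\le r_0t^2/(8C_1)$. Once $1/n\le\varepsilon$, it follows that $\mu\ge r_0t^2/(4C_1)$. By \eqref{eq:second} and the Paley--Zygmund inequality, $M_l+\widehat M_l\ge\mu/2$ with conditional probability at least $c$. Applying \Cref{lem:side}(a) between $l$ and $T$ finishes the proof.
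\end{proof}

\subsection{Finite-time lower bound}
We can now prove the main result. The proof shows, one state at a time, that the chain must become calm unless an alarm occurs.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $\kappa>1$, and let $L\ge2$ satisfy $\Lambda>1$. There is $c_\star>0$, depending only on $m$ and $\kappa$, with the following property. For every $\Lambda_0\in(1,\Lambda)$, all large $N$, every admissible schedule and every $T\le\Lambda_0^{2N}$, dueling Q-learning on $\mathcal M_N$ satisfies
\begin{equation}\label{eq:main}
 \Prob\bigl(\norm{Q_T-Q^\star}_\infty\ge c_\star\bigr)\ge c_\star .
\end{equation}
Moreover, every convex combination $\bar Q$ of $Q_0,\ldots,Q_T$ with deterministic weights satisfies
\begin{equation}\label{eq:bias}
 \norm{\E\bar Q-Q^\star}_\infty\ge c_\star/N .
\end{equation}
If $\beta_k\ge\Lambda_0^{-2N}$ for all $k$, both conclusions hold for every $T\ge0$.
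\end{theorem}
\begin{proof}
It suffices to find $c_1=c_1(m,\kappa)>0$ such that every permitted $T$ satisfies
\begin{equation}\label{eq:goal}
 \Prob\bigl(\max_jM_T(j)\ge c_1\bigr)\ge c_1 .
\end{equation}
Indeed, \eqref{eq:main} then follows from $M_T(j)\le2\norm{x_T}_\infty$. Also, $\sum_jM_k(j)$ is a fixed linear functional of $x_k$ that is bounded by $2N\norm{x_k}_\infty$. Its terms are nonnegative, so its mean is at least $c_1^2$ for every $k\le T$. Averaging over $k$ gives \eqref{eq:bias}.

If $\tau_T\le N^3$, then \eqref{eq:goal} follows from $M_0(1)=1/\kappa$ and \Cref{lem:side}(a). Assume from now on that $\tau_T>N^3$.

\emph{Epochs.} Let $k_0$ be the first index with $\tau_T-\tau_{k_0}\le N^3$. Let $k_{i+1}$ be the first index with $\tau_{k_{i+1}}-\tau_{k_i}\ge B$, and put $k_*:=k_{2N+B}$. Since $(2N+B)(B+1)=o(N^3)$, these indices exist and $\tau_T-\tau_{k_*}\ge2$ for large $N$.

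Fix $\varrho\in(1/\Lambda,1/\Lambda_0)$. Each epoch $[k_i,k_{i+1}]$ has at most $\varrho^{-2N}$ steps. This is clear if $T\le\Lambda_0^{2N}$. If instead $\beta_k\ge\Lambda_0^{-2N}$, an epoch has at most $(B+1)n\Lambda_0^{2N}$ steps, which is enough for large $N$. By \Cref{lem:Lambda}(b) and \Cref{lem:escape},
\begin{equation}\label{eq:calm}
 \Prob\bigl(\text{the chain is calm throughout }[k_{2N},k_*]\bigr)\le(1-c/N)^B\longrightarrow0 .
\end{equation}

\emph{Loss of initial conditions.} We apply \Cref{lem:filter} to the block at $j$ on the epoch $[k_{2j-2},k_{2j-1}]$, and to $q(j)$ on the epoch $[k_{2j-1},k_{2j}]$. Let $\phi_j$ and $\phi_j^\circ$ be the corresponding factors, which are common to both runs. Let $\mathcal G$ be the event that, for all $j$,
\[
 \phi_j\bigl(\norm{x_{k_{2j-2}}(j)}_\infty+\norm{\widehat x_{k_{2j-2}}(j)}_\infty\bigr)\le\Delta,\qquad
 \phi_j^\circ\bigl(\norm{q_{k_{2j-1}}(j)}_\infty+\norm{\widehat q_{k_{2j-1}}(j)}_\infty\bigr)\le\Delta .
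\]
Each factor is independent of the quantity it multiplies and has mean at most $m\kappa\Delta^2$. By \Cref{lem:apriori} and Markov's inequality, $\Prob(\mathcal G^c)\le C^N\Delta\to0$.

\emph{Induction along the chain.} Take $\varepsilon$ from \Cref{lem:alarm}. Suppose that $\mathcal G$ holds and that there is no alarm during $[k_0,k_*]$. We claim that, for every $j$,
\begin{align}
 \norm{x_k(j)}_\infty,\norm{\widehat x_k(j)}_\infty\le\tfrac12,\quad
 \norm{x_k(j)+\widehat x_k(j)}_\infty&\le(4m)^j\Delta&&(k_{2j-1}\le k\le k_*),\label{eq:ind1}\\
 |u_k(j)|,\ |\widehat u_k(j)|&<r_0&&(k_{2j}\le k\le k_*).\label{eq:ind2}
\end{align}
Assume these statements for all chain states before $j$. During $[k_{2j-2},k_*]$, the targets at $j$ are at most $r_0$ in absolute value in both runs. This follows from \eqref{eq:ind2}, or from $|\xi_k|\le r_0$ when $j=1$. Hence \Cref{lem:filter} bounds both blocks by $\Delta+2mr_0\le1/2$ from time $k_{2j-1}$ on.

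The sum of the two blocks obeys the same recursion with the sum of the two targets. The reward noise cancels in this sum. By \eqref{eq:linear} and \eqref{eq:ind1} at the earlier states, the summed target is at most $(4m)^{j-1}\Delta$ in absolute value. Since $\Delta+2m(4m)^{j-1}\Delta\le(4m)^j\Delta$, \Cref{lem:filter} gives \eqref{eq:ind1}.

Next consider $q(j)$ during $[k_{2j-1},k_*]$. There is no alarm, so $M_k(j)+\widehat M_k(j)<\varepsilon$. By \Cref{lem:side}(c) and \eqref{eq:ind1}, its targets are bounded by $1/2+\theta\varepsilon\le3/4$ in each run, and their sum is bounded by $(4m)^N\Delta+\theta\varepsilon$. For $k_{2j}\le k\le k_*$ and large $N$, \Cref{lem:filter} gives $\norm{q_k(j)}_\infty,\norm{\widehat q_k(j)}_\infty\le2m$ and
\[
 \norm{q_k(j)+\widehat q_k(j)}_\infty\le\Delta+2m(4m)^N\Delta+2(\kappa-1)\varepsilon\le2\kappa\varepsilon .
\]
Also $|u_k(j)+\widehat u_k(j)|\le(4m)^N\Delta\le\varepsilon$. Thus (A1) and (A2) hold at these times, and so (A3) must fail. This is \eqref{eq:ind2}, and the induction is complete.

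\emph{Conclusion.} By \eqref{eq:ind1}, the event $\mathcal G$ and the absence of alarms force the chain to be calm throughout $[k_{2N},k_*]$. In view of \eqref{eq:calm}, an alarm occurs during $[k_0,k_*]$ with probability $1-o(1)$. Condition on the first alarm time and on the smallest $j$ with an alarm at that time. \Cref{lem:alarm} then gives
\[
 \Prob\bigl(\max_jM_T(j)+\max_j\widehat M_T(j)\ge c_0\bigr)\ge c_0/2 .
\]
The two runs have the same law, so \eqref{eq:goal} holds for any $c_1\le c_0/4$.
\end{proof}

Because \eqref{eq:bias} bounds the bias, it applies to Polyak--Ruppert averaging~\cite{polyak1992}, to tail averaging, and to averages of independent runs. The last sentence of the theorem limits any improvement of the noise term in~\cite[Theorem~6.1]{lee2026spectral}. If $\limsup_k\E\norm{Q_k-Q^\star}_2\le K'\sqrt\alpha$ for all constant gains $\alpha\le\alpha_0$, then
\[
 \max\{(K')^2,\,1/\alpha_0\}\ge\Lambda^{2N-o(N)} .
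\]

\subsection{A matching upper bound}
The next theorem shows that $\Lambda$ gives the exact exponent.

\begin{theorem}\label{thm:upper}
Let $\Lambda_1>\Lambda>1$. There is $c>0$ such that, for large $N$, some constant admissible step-size on $\mathcal M_N$ gives
\[
 \E\norm{Q_T-Q^\star}_2\le e^{-cN}\qquad\text{for all }T\ge\Lambda_1^{2N}.
\]
\end{theorem}
\begin{proof}
Choose $\Lambda<\Lambda_2<\Lambda_3<\Lambda_4<\Lambda_1$. Set $\beta:=\Lambda_4^{-2N}$, $h:=\beta/n$ and $\varepsilon_N:=(\Lambda_3/\Lambda_4)^N$.

The matrix $\bA$ is block lower triangular and Toeplitz, with symbol
\[
 A(\zeta):=H\bigl(\gamma(\zeta e_1+\zeta^L(\one-e_1))e_1^\top-I\bigr).
\]
Hence block $(j,i)$ of $(I+h\bA)^t$ is the coefficient of $\zeta^{j-i}$ in $(I+hA(\zeta))^t$. By the determinant formula for a rank-one update, a number $z$ with $\re z\ge0$ is an eigenvalue of $A(\zeta)$ exactly when \eqref{eq:char} holds. By \Cref{lem:Lambda}(c) and continuity, the matrices $A(\zeta)$ with $|\zeta|=1/\Lambda_2$ and $\gamma$ near one lie in a compact set of Hurwitz matrices. The solutions $Y$ of their Lyapunov equations $A^*Y+YA=-I$ are uniformly bounded and uniformly positive definite. It follows that $\norm{(I+hA(\zeta))^t}_2\le Ce^{-cht}$ for small $h$. By Cauchy's estimate,
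\begin{equation}\label{eq:entries}
 \text{every entry of }(I+h\bA)^t\text{ has modulus at most }C\Lambda_2^Ne^{-cht}.
\end{equation}

Let $k_0:=T-\lceil\Lambda_1^{2N}\rceil$. Let $\widetilde x_k$ solve \eqref{eq:error} on the chain with the same samples, with $\widetilde x_{k_0}=0$, and with $u_k(j)$ replaced by $\widetilde x_k(j,1)$. Then
\[
 \widetilde x_{k+1}=(I+h\bA)\widetilde x_k+\beta w_k,
\]
where $w_k$ is a martingale difference and $\norm{w_k}_1\le C$ whenever $\norm{\widetilde x_k}_\infty\le1$. Consider the solution of this linear recursion with $w_k$ replaced by $w_k\one\{\norm{\widetilde x_k}_\infty\le1\}$. By \eqref{eq:entries} and the Azuma--Hoeffding inequality, any one of its coordinates at any one time exceeds $\varepsilon_N$ in modulus with probability at most
\[
 2\exp\Bigl(-\frac{c\,\varepsilon_N^2}{n\beta\Lambda_2^{2N}}\Bigr)=2\exp\bigl(-c(\Lambda_3/\Lambda_2)^{2N}/n\bigr).
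\]
If this never happens during $[k_0,T]$, the truncation is inactive, by induction on $k$. A union bound shows that $\max_{k_0\le k\le T}\norm{\widetilde x_k}_\infty\le\varepsilon_N$ except with probability at most $\Delta$.

Put $k_j:=k_0+j\lceil B/h\rceil$, and apply \Cref{lem:filter} to $x(j)-\widetilde x(j)$ on the epoch $[k_{j-1},k_j]$. By \Cref{lem:apriori} and Markov's inequality, outside an event of probability $C^N\Delta$ the bound on $\widetilde x$ holds and all $N$ initial-condition terms are at most $\Delta$. Induction on $j$ then gives
\[
 \norm{x_k(j)-\widetilde x_k(j)}_\infty\le(4m)^j\Delta\qquad(k_j\le k\le T).
\]
Indeed, from time $k_{j-1}$ on, \eqref{eq:linear} applies at all earlier states, so the two targets at $j$ differ by at most $(4m)^{j-1}\Delta$. Using \Cref{lem:apriori} on the exceptional event, we get $\E\norm{x_k(j)}_\infty^2\le2\varepsilon_N^2$ for $k_N\le k\le T$.

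Finally, \eqref{eq:sidems} and \Cref{lem:apriori} give
\[
 \E W(x_T(j^\circ))\le C^Ne^{-\lambda h(T-k_N)}+2m\varepsilon_N^2/\lambda .
\]
The quantity $\lambda h(T-k_N)$ is exponentially large because $\Lambda_4<\Lambda_1$. Summing over the states yields $\E\norm{x_T}_2^2\le CN^4\varepsilon_N^2$, which proves the theorem.
\end{proof}

\subsection{Example}\label{sec:example}
The amplification also appears in a simpler MDP with a fixed discount factor. Delete the side states from \Cref{def:mdp}, fix $\gamma\in(0,1)$, and take $L=0$. The result is a combination lock in which one action advances and every other action stays in place at unit cost. Use the standard gains $\alpha_k=\beta_k$, so that $\kappa=m$. Solving \eqref{eq:char} gives
\[
 \frac1\zeta=G(z):=\frac{\gamma\bigl((2-1/m)z+m\bigr)}{z^2+\bigl(3-1/m+\lambda(m-1)^2/m\bigr)z+m}.
\]

\begin{proposition}\label{prop:lock}
Let $1<\Lambda_0<\sup_{\omega\in\R}|G(\mathrm i\omega)|$. Consider an admissible schedule on the lock and indices with $\tau_l-\tau_k\ge B(B+1)$ and $l-k\le\Lambda_0^{2N}$. Then $\max_{k\le i\le l}\norm{Q_i-Q^\star}_\infty>1/2$ with probability $1-o(1)$ as $N\to\infty$, conditionally on any past. If $m\le5$, then also $\rho(\mathcal A^{VA})<1$ for large $N$ and all $\beta\in(0,1]$.
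\end{proposition}
\begin{proof}
By continuity, there is $z$ with $\re z>0$ and $|G(z)|\ge\Lambda_0$. The proofs of \Cref{lem:pseudo,lem:escape} use only the chain equations and $N\le n\le CN$, so they apply with $\varrho=1/\Lambda_0$. The interval $[k,l]$ contains $B$ consecutive epochs of clock length at least $B$. The chain is therefore calm throughout with probability at most $(1-c/N)^B$.

The chain blocks of $\mathcal A^{VA}$ are $I+hH(\gamma(\one-e_1)e_a^\top-I)$. They preserve the plane of vectors $f=(x,y,\ldots,y)^\top$ and act as $1-h$ on the quotient. On this plane, the equality in \eqref{eq:Wstep} holds with $w=\gamma f(a)(\one-e_1)-f$ and
\[
 D=x^2+(m-1)y^2-\gamma(m-1)yf(a),\qquad f(a)\in\{x,y\}.
\]
Both forms are positive definite when $\gamma^2(m-1)<4$. Hence the blocks contract $\sqrt W$ on the plane for small $h$. The terminal blocks are as in \Cref{prop:jsr}.
\end{proof}

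For Q-learning on the lock, the ball $\norm{Q-Q^\star}_\infty\le1/2$ is invariant under every step-size in $[0,1]$, because all targets in \eqref{eq:error} are then at most $1/2$ in absolute value. For dueling Q-learning with $m=4$ and $\gamma=0.99$, the JSR condition holds, yet $|G(\mathrm i\sqrt{3/2})|^2>1.13$. More actions can make the effect much stronger, since
\[
 |G(\mathrm i\sqrt m)|^2=\frac{\gamma^2\bigl(m+(2-1/m)^2\bigr)}{\bigl(3-1/m+\lambda(m-1)^2/m\bigr)^2}\ge\frac{\gamma^2m}{(3+\lambda m)^2}.
\]
For $m=18$ and $\gamma=0.99$ the exact value exceeds $2.2$, and for $\lambda\le1/m$ it is of order $m$. For the lock we do not claim the JSR condition when $m>5$, nor a lower bound at a prescribed time as in \Cref{thm:lower}.

\appendix
\section*{Appendix}
\section{Stochastic bounds}
The first lemma treats one state as a filter driven by its targets. Its updates are relaxed projections onto hyperplanes in the norm $\sqrt W$. Boundedness of successive projections is classical~\cite{aharoni1984}, and we give a direct proof with explicit constants. The norm $\Psi$ below is a weighted Gini sum, and its monotonicity is an instance of the Pigou--Dalton transfer principle.

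\begin{lemma}\label{lem:filter}
Fix a state $s$, a nonempty set $J\subseteq\Aset$ and an admissible schedule. Call $i$ active if $s_i=s$ and $a_i\in J$. Suppose that $y_i\in\R^J$ changes only at active times, and then by
\[
 y_{i+1}=y_i+\beta_i\bigl(v_i-y_i(a_i)\bigr)(e_{a_i}+\theta\one),
\]
where the $v_i$ are arbitrary real numbers. Then, for $k\le l\le l'$,
\[
 \norm{y_{l'}}_\infty\le\phi_{k,l}\norm{y_k}_\infty+2m\max\{|v_i|:k\le i<l',\ i\text{ active}\},
\]
where an empty maximum is zero. The factor $\phi_{k,l}$ depends only on the pairs sampled at times $k,\ldots,l-1$, and
\[
 \phi_{k,l}\le m\kappa,\qquad\E\phi_{k,l}\le m\kappa\,e^{-(\tau_l-\tau_k)/\kappa}.
\]
\end{lemma}
\begin{proof}
Let $H_J:=I+\theta\one\one^\top$ on $\R^J$. Put $U_i:=I-\beta_iH_Je_{a_i}e_{a_i}^\top$ at active times and $U_i:=I$ otherwise. Define the norm
\[
 \Psi(y):=\sum_a|y(a)|+\theta\sum_{a<b}|y(a)-y(b)|,\qquad\norm y_1\le\Psi(y)\le\kappa\norm y_1 .
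\]
We claim that, at an active time with $a=a_i$,
\begin{equation}\label{eq:gini}
 \Psi(U_iy)\le\Psi(y)-(1+\theta)\beta_i|y(a)| .
\end{equation}
The term $|y(a)|$ decreases by exactly $(1+\theta)\beta_i|y(a)|$, and the differences that do not involve $a$ are unchanged. For $b\ne a$, the two remaining terms that involve $b$ become
\[
 |y(b)-\theta\beta_iy(a)|+\theta|y(a)-y(b)-\beta_iy(a)| .
\]
This expression is convex in $\beta_i$. At $\beta_i=1/(1+\theta)$ it equals $|y(b)+\theta(y(b)-y(a))|$, which is at most its value at $\beta_i=0$. This proves \eqref{eq:gini}.

Averaging \eqref{eq:gini} over the sampled pair gives $\E\Psi(U_iy)\le\Psi(y)-h_i\norm y_1\le(1-h_i/\kappa)\Psi(y)$. Set $\phi_{k,l}:=\sum_{b\in J}\Psi(U_{l-1}\cdots U_ke_b)$. Both bounds on $\phi_{k,l}$ follow, and $\norm{U_{l'-1}\cdots U_ky_k}_\infty\le\phi_{k,l}\norm{y_k}_\infty$.

It remains to bound the contribution of the targets. Fix $b\in J$, and define $f_{l'}:=H_Je_b$ and $f_i:=U_if_{i+1}$ backward in time. Since $U_iH_J=H_JU_i^\top$, the coefficient of an active $v_i$ in $y_{l'}(b)$ is
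\[
 \beta_ie_b^\top U_{l'-1}\cdots U_{i+1}H_Je_{a_i}=\beta_if_{i+1}(a_i).
\]
By \eqref{eq:gini}, the sum of the absolute values of these coefficients telescopes to at most
\[
 \frac{\Psi(H_Je_b)}{1+\theta}=\frac{1+(2|J|-1)\theta}{1+\theta}\le2m .\qedhere
\]
\end{proof}

The second lemma gives crude bounds that are uniform in time.

\begin{lemma}\label{lem:apriori}
On $\mathcal M_N$, for every admissible schedule and all $j$ and $k$, one has $\norm{x_k(j)}_\infty\le C^N$ surely and $\E\norm{x_k(j^\circ)}_2^2\le C^N$. Moreover,
\begin{equation}\label{eq:sidems}
 \E[W(x_{k+1}(j^\circ))\mid\F_k]\le(1-\lambda h_k)W(x_k(j^\circ))+mh_ku_k(j)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $b_j:=\max_{i\le j}\sup_k\norm{x_k(i)}_\infty$ and $b_0:=0$. Since $\norm{x_0}_\infty=1$, \Cref{lem:filter} gives $b_j\le m\kappa+2m\max\{r_0,b_{j-1}\}$. Hence $b_N\le C^N$.

Write $f=x_k(j^\circ)$. If $(j^\circ,a)$ is sampled with target $v$, then $W$ changes by
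\[
 2\beta_kf(a)(v-f(a))+\beta_k^2(1+\theta)(v-f(a))^2\le\beta_k\bigl(v^2-f(a)^2\bigr),
\]
where we used $\beta_k(1+\theta)\le1$. We have $v^2\le\gamma^2\norm f_2^2$ for $a=1$, and $v^2\le u_k(j)^2$ otherwise. Averaging over the sampled pair and using $(1-\gamma^2)\norm f_2^2\ge\lambda W(f)$ proves \eqref{eq:sidems}. By induction, $\E W(x_k(j^\circ))\le\max\{m,mb_N^2/\lambda\}$ with $b_N$ replaced by its deterministic bound. This proves the remaining claim.
\end{proof}

\end{document}
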